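# Exact Solution of Wide Linear Programs in Nearly Linear Time When an Optimum Has No Tiny Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear program has $m$ equations, $n$ nonnegative unknowns, and $s$-bit integer data. Suppose we are given $R$ and $\gamma$ such that some optimal solution has coordinate sum at most $R$ and has no positive coordinate below $R/\gamma$. A randomized algorithm then finds an exact basic optimal solution in $O(mn\log\gamma\,\log^5 n)$ arithmetic operations, plus a polynomial in $m$, $s$, $\log n$, $\log\gamma$, $|\log R|$. Thus the number of digits required by Hadamard's bound drops out of the leading term. For sufficiently wide programs and polynomial $\gamma$, the work is nearly proportional to the size $mn$ of the matrix, whereas the general methods require order $m^2n$. When the optimal solutions are polynomially bounded, this applies to every matrix of full row rank and fixed word length, every cost vector, and most right-hand sides.

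**Key words.** linear programming, exact termination, barrier method, random sampling, nearly linear time

**AMS(MOS) subject classifications.** 90C05, 90C06, 68W20

## 1. Introduction

We study the program

$$Ax=b,\qquad x\ge 0,\qquad c^Tx=\min, \tag{1.1}$$

where $A$ is $m\times n$ and the data are integers of absolute value below $2^s$. We think of $n$ as much larger than $m$.

Franklin [7] asked how many binary digits $q$ of the minimum cost must be computed by Karmarkar's algorithm [11] before an exact solution can be extracted. Hadamard's inequality gives $q$ of order $m(s+\log m)$, and the total work is $q$ times the work for one digit.

The work for one digit has since fallen to matrix multiplication time [10]. For wide programs it has fallen to $mn+m^3$, apart from logarithms [3], which is about the cost of reading the data. But the factor $q$ has remained, so that even for fixed $s$ an exact solution costs order $m^2n$. Clarkson's sampling method [6] does not count digits, and its leading term is also $m^2n$. The recent strongly polynomial algorithms (see [14]) can solve its small subproblems, but that does not change this term.

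We will remove the extra factor under one hypothesis.

**(H)** *We are given powers of two, $R>0$ and $\gamma\ge2$, such that* (1.1) *has an optimal solution $x^*$ with*

$$\sum_j x_j^*\le R,\qquad x_j^*=0\ \text{ or }\ x_j^*\ge R/\gamma\quad(j=1,\dots,n).$$

Nothing is assumed about uniqueness, degeneracy, reduced costs, or the conditioning of $A$. In Karmarkar's form, where $\sum x_j=1$, we take $R=1$.

Write $\lg$ for $\log_2$ and set $N=m+s+\lceil\lg n\rceil+\lg\gamma+|\lg R|$. Under (H), our algorithm finds an exact basic optimal solution, with probability at least $0.9$, in

$$O(mn\,\lg\gamma\,\lg^5 n)+N^{O(1)} \tag{1.2}$$

arithmetic operations. It still computes all the digits. The point is that an average column receives attention only a polylogarithmic number of times during the whole computation, when $\gamma$ is polynomial in $n$.

In § 2 we construct a bounded barrier and prove an inequality for it. In § 3 we apply the barrier to a random sample of the columns. In § 4 we describe the algorithm.

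In § 5 we prove the main estimate: the total motion of the iterates has a bound independent of $q$. In § 6 we pass from the last iterate to an exact solution. In § 7 we prove (1.2).

In § 8 we show that (H) holds for most right-hand sides, given a bound $R$ on the optimal solutions. It also holds for discounted Markov decision problems and for programs with a small integer optimum.

Hypotheses like (H) were used by Ye [18], Kitahara and Mizuno [12], and Chubanov [5] to obtain strongly polynomial bounds; see also [1] and, for decision problems, [8]. We know of no earlier bound under (H) that is nearly linear in $mn$. Spielman and Teng [15] showed that few digits suffice when the matrix is also perturbed. Under (H), few digits do not suffice (§ 7).

Several of our tools are borrowed. Discarding columns with large slack goes back at least to Ye [17]. Solving small programs on sampled constraints is Clarkson's idea. The use of random signed sums [4] over dyadic time intervals to detect changing slacks comes from van den Brand, Lee, Sidford, and Song [3]. What we add is a path along which the total cost of these tools does not grow with the number of digits.

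The result has three limitations. The polynomial in (1.2) has a large degree, which we have not tried to reduce. We count arithmetic operations, as in [7], and not bit operations. And we do not improve the bound $m^2n$ for programs whose optimal coordinates have an exponentially large range.

## 2. An inequality

Let $\varepsilon\le1/8$ and $U\ge8$ be powers of two. For each integer $k$ with $\varepsilon/2\le2^k\le U/2$, introduce the *knots* and *weights*

$$\lambda=2^k(1+i\varepsilon),\qquad \kappa_\lambda=\varepsilon2^{-k}\qquad(i=0,\dots,\varepsilon^{-1}-1).$$

For real $u$ define

$$\varphi(u)=\sum_\lambda\kappa_\lambda(\lambda-u)_+ . \tag{2.1}$$

This function is convex, piecewise linear, nonincreasing, and nonnegative. It imitates a logarithmic barrier between $\varepsilon$ and $U$, and it vanishes beyond $U$. The knots belonging to one value of $k$ have total weight $2^{-k}$. Hence

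$$\varphi(1)\le2\lg U,\qquad \sum_{\lambda\ge u}\kappa_\lambda\le\frac4u\quad(u>0). \tag{2.2}$$

Let $\varphi'(u;\delta)$ denote the one-sided derivative at $u$ in the direction $\delta$. Define

$$d(u',u)=\varphi(u')-\varphi(u)-\varphi'(u;u'-u).$$

Treating each knot separately, we find

$$d(u',u)=\sum_{\lambda>u}\kappa_\lambda(u'-\lambda)_++\sum_{\lambda<u}\kappa_\lambda(\lambda-u')_+ . \tag{2.3}$$

So $d$ is nonnegative, and it is convex and piecewise linear in $u'$.

**THEOREM 1.** *If $\varepsilon\le u\le U/2$ and $u'$ is any real number, then*

$$\min\left(1,\frac{|u'-u|}{u}\right)^2\le25\,d(u',u)+5\varepsilon. \tag{2.4}$$

*Proof.* Put $x=\min(1/2,|u'-u|/u)$. Consider the open interval of length $xu/2$ that starts at $u$ and points toward $u'$. It lies in $[3u/4,5u/4]$, within the range of the knots. There the knots are at most $5u\varepsilon/4$ apart, and each has weight at least $4\varepsilon/(5u)$.

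The interval therefore contains at least $2x/(5\varepsilon)-1$ knots, each at distance at least $xu/2$ from $u'$. By (2.3),

$$d(u',u)\ge\left(\frac{2x}{5\varepsilon}-1\right)\frac{4\varepsilon}{5u}\cdot\frac{xu}{2}\ge\frac{4x^2}{25}-\frac{\varepsilon}{5}.$$

The left side of (2.4) is at most $4x^2$, and the theorem follows. ∎

## 3. A barrier on a sample of the columns

Set

$$q=ms+\lceil\tfrac12m\lg m\rceil,\qquad\Delta=2^q.$$

By Hadamard's inequality, a determinant of order at most $m$ with entries below $2^s$ has absolute value below $\Delta$. By Cramer's rule, the dual program

$$A^Ty\le c,\qquad b^Ty=\max \tag{3.1}$$

has an optimal solution $y^*$ with $\|y^*\|_\infty<\Delta$.

Put $\beta=b/R$, $\xi=x^*/R$, and $v=c^T\xi=\beta^Ty^*$. Then $\sum\xi_j\le1$, and each positive $\xi_j$ is at least $1/\gamma$. Choose $U$ to be the least power of two, at least $8$, for which

$$U>4\gamma\Phi,\qquad\text{where }\ \Phi=1+2\lg U. \tag{3.2}$$

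Thus $\Phi=O(\lg\gamma)$. We will choose $\varepsilon$ in § 7.

Let $a_j$ be column $j$ of $A$. For a point $z=(y,\tau)$ in $\mathbb R^m\times\mathbb R$, define the *slacks* and the *gap*

$$u_j(z)=1+\tau c_j-a_j^Ty,\qquad g(z)=\sum_j\xi_ju_j(z)=\sum_j\xi_j+\tau v-\beta^Ty. \tag{3.3}$$

Draw a sample $S$ of $r$ column indices, independently and uniformly, keeping repetitions. Define

$$F(z)=g(z)+\frac1r\sum_{j\in S}\varphi(u_j(z)), \tag{3.4}$$

$$D(z',z)=\frac1r\sum_{j\in S}d(u_j(z'),u_j(z))=F(z')-F(z)-F'(z;z'-z). \tag{3.5}$$

For a set $J$ of columns, define the convex set

$$C(J)=\{z:\ \|y\|_\infty\le\Delta\tau,\ \ u_j(z)\ge\varepsilon\ \text{ for }j\in J\}.$$

*Problem $P(J,\tau)$ is to minimize $F$ over the points of $C(J)$ with the given last coordinate $\tau$.* For fixed $\tau$, the unknown quantities $\xi$ and $v$ contribute only a constant to $F$. So the algorithm does not need them.

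We will often use the direction $z^*=(y^*,1)$. *Adding a positive multiple of $z^*$ to a point leaves $g$ unchanged and decreases no slack.* Therefore it does not increase $F$, and it maps $C(J)$ into itself.

*A note on the sample.* Regard column $j$ as the point $(a_j,c_j)$ of $\mathbb R^{m+1}$. Call $S$ *good* if, for every intersection of at most three open or closed half-spaces, the fraction of the sample in the intersection differs from the fraction of all columns by at most $\varepsilon$. These regions have Vapnik–Chervonenkis dimension $O(m)$. By the uniform convergence theorem [16], we can choose $r$ polynomial in $m$ and $1/\varepsilon$ so that $S$ is good with probability at least $0.99$.

For two points $z,z'$, put

$$e_j=\min\left(1,\frac{|u_j(z')-u_j(z)|}{u_j(z)}\right)^2\quad\text{if }\varepsilon\le u_j(z)\le U/2,$$

and $e_j=0$ otherwise. For $0<\mu<1$, the columns with $e_j>\mu$ form a disjoint union of two regions of the kind just described. Integrate over $\mu$ and apply Theorem 1 to the sample. For a good sample we obtain

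$$\frac1n\sum_{j=1}^ne_j\le25D(z',z)+7\varepsilon\qquad\text{for all }z,z'. \tag{3.6}$$

## 4. The algorithm

Let $\tau_0$ be the greatest power of two with $\tau_02^s(1+m\Delta)\le1/4$. Let $\tau_T$ be the least power of two with

$$\tau_T>5R\Delta^2+2mU\Delta^3. \tag{4.1}$$

Let $h$ be a power of two, to be chosen in § 7. List the numbers $2^k(1+i/h)$, $0\le i<h$, in this range as $\tau_0<\tau_1<\dots<\tau_T$. Then

$$T=h\lg(\tau_T/\tau_0),\qquad\tau_{t+1}-\tau_t\le\tau_t/h. \tag{4.2}$$

Put $\theta=1/(8\lceil\lg T\rceil+8)$.

The algorithm keeps a set $J$ of *live* columns and a scale $w_j$ for each of them. It has two basic operations.

To *refresh* column $j$ at $z_t$, compute $u_j(z_t)$. If this number is at least $U/4$, delete $j$ from $J$ permanently. Otherwise let $w_j$ be the power of two with $w_j\le u_j(z_t)<2w_j$.

The operation $\mathrm{Search}(z',z)$ lists the live columns for which

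$$|u_j(z')-u_j(z)|>\theta w_j. \tag{4.3}$$

In § 7 we will show how to search without examining every column. Until then we assume that all lists are correct.

At the start all columns are live. When $\tau=\tau_0$, the bound on $y$ forces $|u_j-1|\le1/4$ for every $j$. So we can solve $P(J,\tau_0)$ using the sample alone. Call the solution $z_0$, and refresh every column at $z_0$.

Let $J_t$ be the live set when all refreshing at $z_t$ is finished. We pass from $z_t$ to $z_{t+1}$ as follows.

(i) For $E=\varepsilon,2\varepsilon,4\varepsilon,\dots$, solve $P(J_t,\tau_{t+1})$ with the added constraint $D(z,z_t)\le E$. Stop when this problem is feasible and the solution found has $D(z,z_t)<E$. Call that solution $z_{t+1}$.

(ii) Perform $\mathrm{Search}(z_{t+1},z_t)$, and refresh the listed columns at $z_{t+1}$.

(iii) For each $k\ge1$ such that $2^k$ divides $t+1$, perform $\mathrm{Search}(z_{t+1-2^k},z_{t+1})$, and refresh the listed columns at $z_{t+1}$.

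Step (i) stops, because the feasible set of $P(J_t,\tau_{t+1})$ is compact and contains $\tau_{t+1}z^*$. When it stops, the added constraint is slack. By convexity, $z_{t+1}$ solves $P(J_t,\tau_{t+1})$. The constraints deleted in (ii) and (iii) are also slack, so $z_{t+1}$ solves $P(J_{t+1},\tau_{t+1})$ as well. Live columns always have $\varepsilon\le w_j\le U/8$.

**LEMMA 1.** *When the refreshing at $z_t$ is finished, every live column satisfies*

$$\tfrac34w_j\le u_j(z_t)\le\tfrac94w_j. \tag{4.4}$$

*Throughout step* (iii), *every live column satisfies $u_j(z_{t+1})\le\frac52w_j$.*

*Proof.* Let $j$ have been refreshed last at time $t'$. If $t'<t$, split $[t',t]$ into at most $2\lceil\lg T\rceil+2$ intervals of the form $[i2^k,(i+1)2^k]$. Each interval was searched when it ended, and $j$ was not listed. So $u_j$ has changed by at most $w_j/4$ since time $t'$, which proves (4.4).

After step (ii), a live column either has just been refreshed or has changed by at most a further $\theta w_j$. This proves the second assertion. ∎

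*Solving the problems in step* (i). Introduce an unknown $\zeta$, and minimize it subject to the constraints of step (i) and

$$\zeta\ge-\beta^Ty+\frac1r\sum_{j\in S}\varphi(u_j(z)). \tag{4.5}$$

These conditions define a polyhedron in the $m+1$ unknowns $y,\zeta$. Indeed, an upper bound on a sum of terms $(\cdot)_+$ is equivalent to the same bound on every partial sum of their arguments.

We use the following result of Grötschel, Lovász, and Schrijver [9, Theorem 6.4.9 and Lemma 6.5.15]. *Suppose a polyhedron is defined by rational inequalities of encoding length at most $\ell$, and an oracle either accepts a proposed point or returns one of these inequalities that it violates. Then a deterministic algorithm decides whether the polyhedron is empty. If a given linear function has a minimum on it, the algorithm finds a minimizer and optimal dual multipliers on inequalities returned by the oracle. The running time and the number of oracle calls are polynomial in the dimension, $\ell$, and the length of the objective.*

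Our oracle first tests the bound on $y$, the inequality (4.5), and the constraint $D(z,z_t)\le E$. These tests involve only the sample. If $z$ passes them, the oracle tests $u_j(z)\ge\varepsilon$ for two kinds of live columns: those with $w_j=\varepsilon$, which we keep in a list, and those found by $\mathrm{Search}(z,z_t)$. It returns the violated constraint of least index, if there is one.

No other column needs a test. It has $w_j\ge2\varepsilon$, and so (4.4) gives $u_j(z)\ge(3/4-\theta)w_j\ge\varepsilon$.

## 5. Convergence of the iterations

Write $F_t=F(z_t)$. The next theorem holds for every sample, and none of its bounds involves $q$.

**THEOREM 2.** *Assume* (H).

(a) *No column with $x_j^*>0$ is ever deleted, and $\Phi\ge F_0\ge F_1\ge\dots\ge F_T\ge0$.*

(b) *If $t'<t$, then $D(z_{t'},z_t)\le F_{t'}-F_t$.*

(c) *There are numbers $G_t\ge0$ with*

$$\sum_{t=0}^{T-1}G_t\le\Phi/h \tag{5.1}$$

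*such that every solution $z$ of $P(J_t,\tau_{t+1})$ satisfies $D(z,z_t)\le G_t$.*

(d) *At most a fraction $40\varepsilon$ of the sample has $u_j(z_t)\le3\varepsilon$.*

*Proof of* (a). Put $z_{-1}=0$, $\tau_{-1}=0$, and $J_{-1}=\{1,\dots,n\}$. All slacks equal $1$ at the origin, so $F_{-1}=F(0)\le\Phi$ by (2.2). The point $z_{t-1}+(\tau_t-\tau_{t-1})z^*$ is feasible for $P(J_{t-1},\tau_t)$. Hence $F_t\le F_{t-1}$.

Suppose $J_{t-1}$ contains the support of $\xi$. Then all terms $\xi_ju_j(z_t)$ are nonnegative, and

$$0\le g(z_t)\le F_t\le\Phi. \tag{5.2}$$

If $\xi_j>0$, it follows from (H) and (3.2) that

$$u_j(z_t)\le\gamma\Phi<U/4. \tag{5.3}$$

So $J_t$ also contains the support, and (a) follows by induction.

*Proof of* (b). The point $\tilde z=z_{t'}+(\tau_t-\tau_{t'})z^*$ is feasible for $P(J_t,\tau_t)$. Since $z_t$ is optimal, $F'(z_t;\tilde z-z_t)\ge0$.

The derivative $\varphi'(u;\delta)$ is nonincreasing in $\delta$. So removing the multiple of $z^*$ from the direction cannot decrease the derivative of $F$. Thus $F'(z_t;z_{t'}-z_t)\ge0$, and (3.5) gives (b).

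*Proof of* (c). For $t\ge-1$, define the slope and the intercept of a chord:

$$\sigma_t=\frac{F_{t+1}-F_t}{\tau_{t+1}-\tau_t}\le0,\qquad I_t=F_t-\tau_t\sigma_t=F_{t+1}-\tau_{t+1}\sigma_t .$$

Let $t\ge0$, and let $z$ solve $P(J_t,\tau_{t+1})$, so that $F(z)=F_{t+1}$. Choose $\mu$ with $\mu\tau_{t-1}+(1-\mu)\tau_{t+1}=\tau_t$. Both $z_{t-1}$ and $z$ lie in $C(J_t)$, so $\mu z_{t-1}+(1-\mu)z$ is feasible for $P(J_t,\tau_t)$. The directional derivative is convex in the direction, and therefore

$$\mu F'(z_t;z_{t-1}-z_t)+(1-\mu)F'(z_t;z-z_t)\ge0.$$

By (3.5), this says

$$\mu D(z_{t-1},z_t)+(1-\mu)D(z,z_t)\le\mu F_{t-1}+(1-\mu)F_{t+1}-F_t.$$

Drop the first term and divide by $1-\mu$. The result is

$$D(z,z_t)\le G_t:=(\tau_{t+1}-\tau_t)(\sigma_t-\sigma_{t-1}).$$

In particular, $\sigma_t\ge\sigma_{t-1}$. Now (4.2) gives

$$hG_t\le\tau_t(\sigma_t-\sigma_{t-1})=I_{t-1}-I_t.$$

Since $I_{-1}=F(0)\le\Phi$ and $I_{T-1}\ge F_{T-1}\ge0$, summation proves (5.1).

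*Proof of* (d). The point $\hat z=\tau_tz^*$ is feasible for $P(J_t,\tau_t)$. It has $g(\hat z)\le1$ and slacks $\hat u_j\ge1$. Write $u_j=u_j(z_t)$. Optimality and (5.2) give

$$0\le F'(z_t;\hat z-z_t)\le1+\frac1r\sum_{j\in S}\varphi'(u_j;\hat u_j-u_j).$$

A term of the sum can be positive only if $u_j>\hat u_j$, and then it is at most $4$ by (2.2).

If $u_j\le3\varepsilon$, then $\hat u_j-u_j\ge1/2$. Also, the knots in $[4\varepsilon,8\varepsilon)$ lie to the right of $u_j$, and their total weight is $1/(4\varepsilon)$. Such a term is therefore at most $-1/(8\varepsilon)$. If these terms form a fraction $f$ of the sample, we get $0\le5-f/(8\varepsilon)$. This completes the proof. ∎

Parts (b) and (c) have different uses. Part (b) pays for keeping the scales $w_j$ up to date. Part (c) pays for the many trial points in step (i), since a large $h$ makes the sum (5.1) small enough to offset their number.

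## 6. A termination algorithm

Let $e$ be the vector of ones. Consider the extended program

$$Ax+x^+-x^-=b,\qquad x,x^+,x^-\ge0,\qquad c^Tx+\Delta e^T(x^++x^-)=\min. \tag{6.1}$$

Its dual is (3.1) with the added bound $\|y\|_\infty\le\Delta$, which $y^*$ satisfies strictly. Hence its minimum is $Rv$, and all its optimal solutions have $x^+=x^-=0$.

Write $z_T=(y,\tau)$ and $u_j=u_j(z_T)$. Take the dual multipliers of the last problem solved in step (i). The inequalities expressing $D\le E$ are slack, so their multipliers vanish. The multipliers of the inequalities expressing (4.5) have sum $1$, and such an inequality can be tight only if it uses no knot $\lambda<u_j$ for any sample column $j$.

Equating the coefficients of $y$, we obtain nonnegative vectors with

$$Ax+x^+-x^-=\beta .$$

Here $x_k^\pm>0$ only if $y_k=\pm\Delta\tau$. The vector $x$ is the sum of two parts. One comes from tight column constraints, for which $u_j=\varepsilon$. The other assigns to each occurrence of $j$ in $S$ at most $r^{-1}\sum_{\lambda\ge u_j}\kappa_\lambda$. By (2.2),

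$$\sum_jx_j(u_j-1)\le4.$$

Using (3.3) and (5.2), we compute

$$\tau\left[c^Tx+\Delta e^T(x^++x^-)\right]=\sum_jx_j(u_j-1)+\beta^Ty\le5+\tau v .$$

After multiplication by $R$, we have a feasible solution of (6.1) whose cost exceeds the minimum by at most $5R/\tau<\Delta^{-2}$. It uses only sample columns, columns returned by the oracle, and unit columns.

We now find a basic feasible solution on these columns with no greater cost. This is the termination step of [7, § 6], applied to a number of columns polynomial in $N$. Any polynomial algorithm for linear programming will serve.

The cost of every basic solution of (6.1) has denominator below $\Delta$. Two distinct such costs differ by more than $\Delta^{-2}$. *So our basic solution is optimal for* (6.1), *and hence for* (1.1).

*The dual solution.* Suppose the support of $x^*$ contains $m$ independent columns. Then $y^*$ is unique, and for those columns $u_j=1-a_j^T(y-\tau y^*)$. By (5.3), Cramer's rule, and (4.1),

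$$\|y/\tau-y^*\|_\infty\le m\Delta U/\tau<1/(2\Delta^2).$$

The coordinates of $y^*$ have denominators below $\Delta$, so continued fractions recover them exactly.

## 7. The complexity of the algorithm

We charge one unit for an arithmetic operation, a comparison, an operation on indices, or a random bit. In this section, *polynomial* means polynomial in $N$. By enlarging $s$, we may suppose that $N$ exceeds any prescribed constant.

**THEOREM 3.** *There is a randomized algorithm that uses*

$$O(mn\,\lg\gamma\,\lg^5n)+N^{O(1)}$$

*operations on rational numbers of length $N^{O(1)}$, and has the following property. If* (H) *holds, then with probability at least $0.9$ it returns a basic optimal solution of* (1.1). *If the support of $x^*$ contains $m$ independent columns, it also returns the optimal solution of* (3.1).

We need one lemma, which is proved in the Appendix.

**LEMMA 2.** *Vectors $l_1,\dots,l_n\in\mathbb R^{m+1}$ can be stored in a random tree, built in $O(mn+n\lg n)$ expected operations, in which one vector can be replaced in $O(m\lg n)$ operations. Suppose the current vectors, a vector $p$, and numbers $\theta>0$, $B\ge1$ are independent of the random choices, and*

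$$\sum_j\min\left(1,(p^Tl_j/\theta)^2\right)\le B. \tag{7.1}$$

*Then in $O(mB\lg n)$ expected operations we can list some of the indices with $|p^Tl_j|>\theta$, in such a way that each such index is listed with probability at least $1/2$.*

*Proof of Theorem 3.* First we choose the parameters. As long as $h$, $r$, and $1/\varepsilon$ are at most $2^N$, the coefficients of the inequalities in step (i) have $O(N^2)$ bits. They do not inherit the length of $z_t$, because in (2.3) the point $z_t$ only selects which terms occur. The radii $E$ are at most $2\Phi$, as we will see below.

So there is a fixed polynomial $M$, independent of these three parameters, that bounds the number of oracle calls for each value of $E$. Choose $h$ and then $1/\varepsilon$ to be the least powers of two with

$$h\ge M\Phi,\qquad1/\varepsilon\ge8MT. \tag{7.2}$$

Then choose $r$ as in § 3. The numbers $h$, $T$, $1/\varepsilon$, $r$ are polynomial, and so they are indeed below $2^N$.

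Next we implement the searches. Store $l_j=(-a_j,c_j)/w_j$ for a live column and $l_j=0$ for a deleted one. With $p=z'-z$, condition (4.3) becomes $|p^Tl_j|>\theta$.

In every call $\mathrm{Search}(z',z)$, Lemma 1 shows that the live columns satisfy

$$\varepsilon\le u_j(z)\le\tfrac52w_j\le U/2.$$

So term $j$ of (7.1) is at most $\frac{25}4\theta^{-2}e_j$. If the sample is good, (3.6) allows us to take

$$B=1+200\,\theta^{-2}n\,\bigl(D(z',z)+\varepsilon\bigr), \tag{7.3}$$

which we can compute from the sample.

Fix a good sample, and consider the *ideal run*, in which all lists are correct. We will bound the sum of $D+\varepsilon$ over its searches.

In step (i), as soon as $E>G_t$, Theorem 2(c) shows that all solutions of $P(J_t,\tau_{t+1})$ satisfy the added constraint strictly. Then the doubling stops. So the radii used at time $t$ have sum at most $2\varepsilon+4G_t$. Each radius accounts for at most $M$ oracle calls. By (5.1) and (7.2),

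$$\sum_{\text{oracle calls}}E\le M(2\varepsilon T+4\Phi/h)\le5. \tag{7.4}$$

The oracle searches only when $D\le E$, and then $D+\varepsilon\le2E$. These searches contribute at most $10$.

The searches in step (ii) contribute at most $\Phi/h+T\varepsilon\le2$.

In step (iii), the time intervals belonging to one value of $k$ do not overlap. By Theorem 2(a) and (b), they contribute at most $\Phi+T\varepsilon$. There are at most $\lg T$ values of $k$.

The number $Q$ of searches is polynomial. From (7.3) we conclude that

$$\sum_{\text{searches}}B=O(n\Phi\lg^3T)+Q. \tag{7.5}$$

We keep $\Lambda=O(\lg(nN))$ independent trees, enough to make $Qn2^{-\Lambda}\le0.01$, and we unite their lists. The ideal run depends only on the sample, so its queries and stored vectors are independent of the trees. With probability at least $0.99$, the trees answer all those queries correctly. In that event the actual run is the ideal run.

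By Lemma 2, a search costs $O(m\Lambda B\lg n)$ expected operations. It lists at most $B$ columns, and refreshing them costs no more. By (7.5), all searches and refreshes together cost

$$O(mn\,\Phi\,\Lambda\,\lg n\,\lg^3T)+N^{O(1)} \tag{7.6}$$

in expectation. This also covers the construction of the trees.

The oracle tests, in addition, the columns with $w_j=\varepsilon$. By (4.4) they have $u_j(z_t)\le3\varepsilon$. By Theorem 2(d) and the goodness of the sample, there are at most $41\varepsilon n\le41En$ of them. By (7.4), these tests cost $O(mn)$ in all.

All remaining work, including that of § 6, is polynomial. The numbers in the trees have polynomial length because the scales $w_j$ are powers of two between $\varepsilon$ and $U$.

We have $\Phi=O(\lg\gamma)$ and $\lg T=O(\lg N)$. If $n\ge N$, then (7.6) has the form asserted. If $n<N$, all of (7.6) is polynomial.

Finally, we halt any run that exceeds fifty times the bound on the expected work. The probabilities of a bad sample, a wrong list, and a premature halt add up to at most $0.04$. Otherwise § 6 gives the required solutions. ∎

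Apart from the polynomial term and bookkeeping, the algorithm only adds, scales, and takes inner products of vectors with $m+1$ components. The chance of failure can be reduced by repeating the algorithm and keeping the cheapest feasible output.

*Comparison.* One might suspect that (H) simply makes a few digits sufficient. Consider the program

$$x_0'+x_0=1,\qquad2x_k=x_{k-1}\quad(1\le k<m),\qquad x_{m-1}=\min,$$

with nonnegative unknowns. The optimum has $x_0'=1$ and all other coordinates zero, so (H) holds with $R=1$, $\gamma=2$. Yet the other vertex costs only $2^{1-m}$. A termination test based on the cost still needs about $m$ digits. The saving in Theorem 3 comes from sharing the work among the digits.

If nothing is known beyond the existence of an optimum, Cramer's rule gives (H) with $\lg\gamma=O(q)$. Then Theorem 3 returns to the known order $mnq$, apart from logarithms.

## 8. Programs that satisfy the hypothesis

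Tiny optimal coordinates occur only for exceptional right-hand sides. The following argument is a variant of the isolation arguments in [13] and [2].

**THEOREM 4.** *Let the integer matrix $A$ have rank $m$ and entries of absolute value at most $a$. Let $c$ be arbitrary, and let $\mathcal Q$ be any cube of $K^m$ integer vectors. For all but a fraction $mna/K$ of the vectors $b\in\mathcal Q$, the following is true. If* (1.1) *has an optimal solution, then it has a basic optimal solution whose $m$ basic coordinates are all at least $1$.*

*Proof.* Add $(\eta,\eta^2,\dots,\eta^n)$ to $c$, with $\eta>0$ small. For each $b\in\mathcal Q$ for which (1.1) has an optimum, the perturbed program has a unique optimum $x(b)$, and $x(b)$ is optimal for $c$.

Call $b$ *bad for $j$* if some optimal basis of the perturbed program contains column $j$, while $x_j(b)<1$. That basis remains optimal for $b+ka_j$, $k=1,2,\dots$, and coordinate $j$ increases by $k$. So none of those vectors in $\mathcal Q$ is bad for $j$.

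Thus each progression with difference $a_j\ne0$ contains at most one vector of $\mathcal Q$ that is bad for $j$. The number of progressions meeting $\mathcal Q$ is the number of $b\in\mathcal Q$ with $b-a_j\notin\mathcal Q$, which is at most $maK^{m-1}$. Summation over $j$ proves the theorem. ∎

**COROLLARY.** *In Theorem 4, let $c$ be an integer vector, and let the given power of two $R\ge2$ bound the coordinate sums of the optimal solutions for $b\in\mathcal Q$. Outside a fraction $mna/K$ of the cube, every program that has an optimum is solved exactly, together with its dual, with probability at least $0.9$, in $O(mn\lg R\,\lg^5n)+N^{O(1)}$ operations.*

*Proof.* Apply Theorem 3 with $\gamma=R$. ∎

For fixed word length in $A$, it is enough to randomize the last $O(\lg n)$ bits of each $b_i$. Neither $A$ nor $c$ is perturbed.

A bound $R$ is often at hand. If the first row of $A$ consists of ones, as in Karmarkar's form, then $\sum x_j=b_1$. Or suppose that $\{y:A^Ty\le c\}$ is a polytope with all $c_j\ge1$, contained in $\|y\|_\infty\le\rho$. Then every optimal $x$ has $\sum x_j\le c^Tx\le\rho\|b\|_1$. When $\rho$ and $\|b\|_1$ are polynomial in $n$, the exact optimal vertex of such a polytope is found, for most objectives $b$, in $O(mn\lg^6n)+N^{O(1)}$ operations.

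*Two examples without perturbation.* If (1.1) has an integer optimal solution with sum at most $R\ge2$, then (H) holds with $\gamma=R$. In particular, if the feasible set is a polytope with $0/1$ vertices, we may take $R=\gamma\le2m$, for every cost vector.

Next consider a Markov decision problem with $m$ states, $n$ state-action pairs, rational data, and discount factor $\alpha<1$. Use the usual linear program with unit inflow at every state [18], and clear denominators. Every basic feasible solution has one positive coordinate for each state. Each such coordinate is at least $1$, and their sum is $m/(1-\alpha)$. So Theorem 3 finds an exactly optimal policy in

$$O\left(mn\,\lg\frac{2m}{1-\alpha}\,\lg^5n\right)+N^{O(1)}$$

operations.

## Appendix

*Proof of Lemma 2.* Append zero vectors so that $n$ is a power of two. Give the vectors independent random signs, and place them in random order at the leaves of a complete binary tree. At each node store the sum of the signed vectors below it. Replacing one vector changes $1+\lg n$ sums.

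Given $p$, call the inner product of $p$ with a stored sum the *value* of that node. Let $k$ be the greatest power of two with $k\le n/(8B)$, or let $k=1$ if there is none. Evaluate the $n/k\le16B$ *starting nodes*, those with $k$ leaves each. Whenever an evaluated node has value exceeding $\theta/2$ in magnitude, evaluate its children. List the evaluated leaves whose values exceed $\theta$ in magnitude.

Call $j$ *large* if $|p^Tl_j|>\theta$, and *small* otherwise. Let $B_1$ be the number of large indices, and let $B_2$ be the sum of $(p^Tl_j/\theta)^2$ over the small ones. Then $B_1+B_2\le B$.

On any level, at most $B_1$ nodes contain a large index. By Chebyshev's inequality, the expected number of other nodes with value beyond $\theta/2$ is at most $4B_2$. So the expected number of evaluations is $O(B\lg n)$, and each costs $O(m)$ operations.

Now fix a large index $j$. If $k=1$, it is certainly listed. Otherwise, any other given index shares its starting node with probability at most $k/n$. The probability that another large index does so is at most $kB_1/n$.

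Fix the order of the leaves, and climb from leaf $j$ to its starting node. The contributions of the small indices to the nodes we pass are successive partial sums of independent variables with mean zero. Apply Kolmogorov's maximal inequality, and then average over the order. The probability that one of these contributions exceeds $\theta/2$ in magnitude is at most $4kB_2/n$.

The two probabilities add up to at most $4kB/n\le1/2$. If neither event occurs, every node on the path has value exceeding $\theta/2$ in magnitude, and $j$ is listed. ∎
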